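# A Short Proof of a Corrected Cost-Delay Guarantee for Cloud Network Control under Reconfiguration Delay and Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Dynamic Cloud Network Control (ADCNC) policy of Wang, Llorca, Tulino and Javidi reconfigures a resource only when the gain in weight exceeds a threshold set by a sublinear function $g$. Their main theorem bounds the average cost and backlog in terms of a control parameter $V$ and a constant $B$ determined by the network. We show that this is false as printed: $B$ must grow with $V$ and depend on the load. We then give a short sample-path proof of the same two inequalities with $B=o(V)$. This yields stability and asymptotically minimum cost, with probability 1, for all finite reconfiguration delays and costs. We assume bounded i.i.d. arrivals strictly inside the capacity region and an unbounded $g$, and we fix some conventions in the definition of the policy. A separate argument shows that the worst-case cost gap has order $1/g(V)$ for concave $g$. It also shows that the $[O(1/V),O(V)]$ tradeoff holds if the threshold is scaled with $V$, using a small load-dependent coefficient.

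## I. Introduction

In a cloud network, packets pass through a chain of software functions on their way to a destination, and the operator decides how much processing and transmission capacity to keep running. Revising a decision has a price. The resource concerned may be out of service for a while, and a fee may be charged.

Without these overheads, the DCNC policy of Feng, Llorca, Tulino and Molisch [2] comes within $O(1/V)$ of the minimum cost with backlog $O(V)$. Wang, Llorca, Tulino and Javidi [1] added a reconfiguration threshold and stated the same tradeoff for all finite overheads [1, Theorem 2]. Their proof estimates a conditional drift over frames of fixed length, splits into cases according to the queue differentials at the start of a frame, and ends with an external theorem on probability-1 convergence. It is carried out only for zero reconfiguration cost.

This paper revisits that theorem, under the assumptions of Section II and with the policy as specified in Section V-A. Its contributions are the following.

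- **(i)** Two one-node examples show that the constant $B$ cannot be independent of $V$, nor of the load. The literal statement therefore cannot be proved.
- **(ii)** We prove both inequalities of the theorem with a load-dependent $B=o(V)$, reconfiguration costs included. Each reconfiguration is charged to the slots since the previous one, and the ordinary one-slot drift inequality then finishes the argument. No frames are needed, and nodes and links are treated together. The whole proof is in Appendices A and B.
- **(iii)** In an extension that (ii) does not use, we find the order of the cost gap for concave $g$. We also recover the $[O(1/V),O(V)]$ tradeoff with $g(x)=\kappa\sqrt{Vx}$, where $\kappa$ is small in terms of the network and the arrival rates.

Section II sets up the model and Section III discusses earlier work. Section IV gives the counterexamples. Section V states the policy and the main theorem, Section VI gives the extension, and Section VII concludes.

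*Notation:* We write $[x]^+=\max\{x,0\}$, $|\cdot|$ for the $\ell_1$ norm, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1$ for the all-ones vector. For a sequence $f$, put $\overline f=\limsup_n \frac1n\sum_{t<n}f(t)$. The letter $A$ denotes a constant that may change at each occurrence. It depends only on the *system parameters*: the network, its services, its overheads and the bound on arrivals.

## II. System Model

We use the model of [1]. The nodes and links of a finite directed graph are both called *resources*. Resource $r$ runs at a level $k\in\{0,\dots,K_r\}$, with capacity $C_r(k)$, allocation cost $w_r(k)$, and cost $e_r\ge0$ per unit of flow.

**Assumption 1.** The functions $C_r$ and $w_r$ are strictly increasing and vanish at $0$.

The values at $0$ are implicit in [1, Lemma 3(b)].

### A. Service Model

There are finitely many commodities, one for each stage of each service flow. Let $Q_i^{(c)}$ be the backlog of commodity $c$ at node $i$. A finished commodity has backlog zero at its destination, and the remaining backlogs form the vector $Q$. Processing one unit of $c$ at node $i$ uses $\rho_i^{(c)}>0$ units of capacity and produces $\xi^{(c^+)}$ units of the next commodity $c^+$. For links, put $\rho_r^{(c)}=1$. The *queue differentials* of a link and a node are

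$$x_{ij}^{(c)}=Q_i^{(c)}-Q_j^{(c)},\qquad x_i^{(c)}=Q_i^{(c)}-\xi^{(c^+)}Q_i^{(c^+)}.$$

A *configuration* $s=(k,c)$ of resource $r$ has a rate $\mu_s$, a net service vector $b_s$ and a running cost $p_s$, defined by

$$\mu_s=C_r(k)/\rho_r^{(c)},\qquad \langle Q,b_s\rangle=\mu_sx_r^{(c)},\qquad p_s=e_r\mu_s+w_r(k).$$

The pairs with $k=0$ are identified as one *idle* configuration. The others are *active*.

### B. Reconfiguration Delay and Cost

Let $s_r(t)$ be the configuration of $r$ in slot $t$. If $s_r(t)\ne s_r(t-1)$, the resource *reconfigures*: it pays $\eta_r$ and is unavailable for $\delta_r$ slots, starting with slot $t$. Both numbers are finite and nonnegative, and $\delta_r$ is an integer. An unavailable resource serves nothing and has no running cost. The cost $h(t)$ is the sum of the running and reconfiguration costs in slot $t$.

### C. Queueing Model

**Assumption 2.** The arrival vectors $a(t)$ are i.i.d. with mean $\lambda$ and entries in $[0,a_{\max}]$.

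The initial state is arbitrary but fixed. Let $b^{\rm out}(t)$ and $b^{\rm in}(t)$ be the rates out of and into the queues at the available resources. Their difference $b(t)$ is the sum of $b_{s_r(t)}$ over those resources. The queues evolve as

$$Q(t+1)=[Q(t)-b^{\rm out}(t)]^++b^{\rm in}(t)+a(t)=Q(t)+a(t)-b(t)+\nu(t), \tag{1}$$

where $\nu(t)=[b^{\rm out}(t)-Q(t)]^+$ is the unused service. The increments of $Q$ and the vector $\nu$ are bounded by $A$. Moreover, $\nu$ is positive only at queues with backlog at most $A$.

### D. Problem Formulation

The aim is to minimize $\overline h$ subject to *rate stability*, which means $Q(t)/t\to0$ with probability 1 (w.p. 1). The benchmark is

$$h^*(\lambda)=\min\Big\{\sum_s\pi_sp_s:\ \sum_s\pi_sb_s\ge\lambda\Big\}, \tag{2}$$

where $\pi$ consists of one probability distribution on the configurations of each resource. The capacity region $\Lambda$ is the set of $\lambda\ge0$ for which (2) is feasible.

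This is the program of [1, Appendix D], with $\pi_{(k,c)}$ the product of the allocation and scheduling probabilities used there. A flow below the offered rate is obtained by moving probability to the idle configuration.

## III. Related Work

The policy and the form of the guarantee come from [1], whose arXiv text we cite throughout. The drift inequality and the comparison with (2) belong to the standard drift-plus-penalty method [3].

Wang and Javidi [4] used the fact that a weight difference moving at bounded speed needs a long time to cross a high threshold. The same idea underlies [1, Lemma 1] and our Lemma 1. Hsieh, Hou and Liu [5] amortize switching delay over an observation window in a multi-step expected drift. Our accounting is done on each sample path and uses one quantity, $V$ plus the maximum weight, to pay for both delay and cost.

Neely [6] obtains probability-1 drift-plus-penalty bounds through higher moments of the backlog. Since our increments are bounded, the classical normalization argument for martingale strong laws [7, Ch. 12] is enough.

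The load dependence in Section IV agrees with the heavy-traffic analyses in [5], [8]. Section VI draws on Huang and Neely's observation that the backlog is attracted to $V$ times a Lagrange multiplier [9]. Lyapunov functions that ignore a small perpendicular component of the backlog appear in [8].

## IV. Impact of Reconfiguration Delay/Cost

Theorem 2 of [1] asserts that ADCNC, recalled in Section V-A, satisfies w.p. 1

$$\overline h\le h^*(\lambda)+\frac BV, \tag{3}$$

$$\overline{|Q|}\le\frac{B+V[h^*(\lambda+\epsilon\mathbf 1)-h^*(\lambda)]}{\epsilon}, \tag{4}$$

where $\epsilon>0$, $\lambda+\epsilon\mathbf 1\in\Lambda$, and $B$ is determined by the system parameters. The last clause fails when reconfiguration has an overhead.

**Proposition 1.** *Fix the threshold function $g$. Consider a single node, initially empty and idle, with $\rho=\xi=1$, $e=0$, and services consisting of one function.*

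*(a) Take one service, capacities $(0,2,4)$, allocation costs $(0,1,3)$ and $a(t)\equiv3$. For all large $V$,*

$$\overline h\ \ge\ h^*(\lambda)+\frac{\eta+\min\{\delta,1\}}{g(8V)+4\delta+4}.$$

*Thus, if $\delta+\eta>0$, inequality (3) forces $B\to\infty$ as $V\to\infty$.*

*(b) Take two services, capacities $(0,2)$, allocation costs $(0,1)$, $\delta=V=1$ and $a(t)\equiv(1-\epsilon,1-\epsilon)$. Then $\epsilon\,\overline{|Q|}\to\infty$ as $\epsilon\to0$. Thus (4) forces $B$ to depend on the load.*

The proof is in Appendix C. The discrepancy can be located in [1, Appendix B]. The final estimate there contains $h^*(\lambda+\epsilon\mathbf 1)$ and a constant that depends on $\epsilon$ through the frame length, so one cannot let $\epsilon\to0$ to obtain (3).

## V. Dynamic Cloud Network Control under Reconfiguration Delay/Cost

### A. Adaptive DCNC Policy

Choose $V\ge0$ and a *threshold function* $g:[0,\infty)\to[0,\infty)$. This is a strictly increasing, unbounded function with $g(0)=0$ and $g(x)/x\to0$ as $x\to\infty$. Write $g^{-1}(v)=\sup\{x:g(x)\le v\}$.

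In slot $t$, a resource $r$ with previous configuration $\bar s=(\bar k,\bar c)$ acts as follows.

1. It computes the weights $W_s(t)=\langle Q(t),b_s\rangle-Vp_s$, their maximum $W_r^*(t)\ge0$, and a maximizer $(k^*,c^*)$. If $k^*=0$, all commodities tie, and $c^*$ is taken to have the largest queue differential.
2. It computes
$$\Delta W_r(t)=W_r^*(t)-W_{\bar s}(t),\qquad \theta_r(t)=g\big(C_r(\bar k)\,[x_r^{(c^*)}(t)]^+\big).$$
3. It moves to $(k^*,c^*)$ if $\Delta W_r(t)>\theta_r(t)$, and otherwise keeps $\bar s$.

**Conventions.** This description settles four points in [1]. None changes the trajectories in Proposition 1.

- Unboundedness of $g$ is implicit in the use of $g^{-1}$ in [1]. It is also necessary: the proof of Proposition 1(a) applies to bounded $g$ and then gives a cost gap that does not vanish.
- The tie-breaking rule agrees with [1, Appendix A]. The positive part keeps the argument of $g$ in its domain.
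- At a node, the printed threshold omits $\xi$ and the printed flow rate omits $\rho$. We restore both to match the printed weight.
- The printed weights replace $x_r^{(c)}-Ve_r$ by its positive part, whereas the drift analysis in [1, Appendix B] does not. We follow the analysis.

The last choice has no effect for large $V$. For $V>0$, truncation changes neither $W_r^*$ nor the maximizers. If it changes the weight of $\bar s$, both rules have $\Delta W_r\ge W_r^*+Vw_r(1)$. Comparing with the configuration $(1,c^*)$ gives $x_r^{(c^*)}\le A(V+W_r^*)$, so $\theta_r\le g(A(V+W_r^*))$. By sublinearity, both rules then reconfigure once $V$ is large. We make no claim about the truncated rule for small $V$.

### B. Performance Analysis

Fix $\gamma\ge1$, depending only on the system parameters, such that every weight changes by at most $\gamma/2$ per slot. Define

$$Z_r(t)=V+W_r^*(t),\qquad\text{so that}\quad V\le Z_r(t)\le A(V+|Q(t)|).$$

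The first lemma says that an active configuration is abandoned quickly only if $Z_r$ is small.

**Lemma 1.** *For real $T\ge1$, let $M_T=A_0(\gamma T+g^{-1}(\gamma T))$, where $A_0$ is a suitable constant depending only on the system parameters. If $r$ reconfigures to an active configuration at time $t'$ and next reconfigures at time $t\le t'+T$, then $Z_r(t)\le M_T$.*

We measure the policy against a controller that obtains every maximum weight with no overhead. The *loss* in slot $t$ is

$$\ell(t)=\sum_rW_r^*(t)-\langle Q(t),b(t)\rangle+Vh(t). \tag{5}$$

**Lemma 2.** *For $T\ge1$, let $N_T=1+M_T$ if $V\le M_T$, and $N_T=1$ otherwise. On every sample path, as $n\to\infty$,*

$$\sum_{t<n}\ell(t)\le A\sum_{t<n}\Big(g(A|Q(t)|)+\frac{V+|Q(t)|}{T}+N_T\Big)+O(1). \tag{6}$$

Both lemmas are proved in Appendix A. Up to an additive constant, the average loss is thus an arbitrarily small fraction of $V+|Q|$. This is all that the drift argument needs.

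**Theorem 1.** *Let Assumptions 1 and 2 hold, let all reconfiguration delays and costs be finite, and let $\lambda+\epsilon_0\mathbf 1\in\Lambda$ for some $\epsilon_0>0$. For each threshold function $g$ there is a finite function $B(V)$, determined by the system parameters, $g$ and $\epsilon_0$, with*

$$B(V)/V\to0\qquad(V\to\infty)$$

*and the following property. For every $V>0$, the policy of Section V-A is rate stable and satisfies (3) and (4) w.p. 1 with $B=B(V)$, for every $\epsilon>0$ such that $\lambda+\epsilon\mathbf 1\in\Lambda$. Rate stability and (4) also hold for $V=0$.*

The proof is in Appendix B.

Theorem 1 contains the cost bound that the calculation in [1] does reach, namely $\overline h\le h^*(\lambda+\epsilon\mathbf 1)+B_\epsilon/V$ with $B_\epsilon$ independent of $V$. Indeed, scaling down the active probabilities in (2) shows that $h^*(\lambda)<h^*(\lambda+\epsilon\mathbf 1)$, and this difference absorbs $B(V)/V$ for large $V$.

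## VI. Extensions

Theorem 1 states no rate for $B(V)/V$. A different Lyapunov function gives a rate that matches Proposition 1(a), and it allows $g$ to be chosen together with $V$.

**Theorem 2.** *Under the assumptions of Theorem 1, there are constants $\kappa_0>0$ and $B'$, depending only on the system parameters and $\lambda$, with the following property. If $0<\kappa\le\kappa_0$, and $V$ and the threshold function $g$ satisfy*

$$g(x)\le\kappa(V+x)\ \text{ for all }x\ge0,\qquad g(\kappa V)\ge1/\kappa, \tag{7}$$

*then w.p. 1*

$$\overline h\le h^*(\lambda)+\frac{B'}{g(\kappa V)},\qquad \overline{|Q|}\le B'V.$$

The proof is in Appendix D. Two cases are of interest.

(1) *A fixed threshold function.* Condition (7) holds for all large $V$. If $g$ is concave, then $g(\kappa V)\ge\kappa g(V)$ and $g(8V)\le8g(V)$. The cost gap is therefore $O(1/g(V))$, and Proposition 1(a) shows that this order cannot be improved in general. For the function $0.99x^{0.99}$ simulated in [1], the order is $V^{-0.99}$.

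(2) *A threshold function scaled with $V$.* The function $g(x)=\kappa\sqrt{Vx}$ satisfies (7) for $V\ge\kappa^{-5/2}$, and $g(\kappa V)=\kappa^{3/2}V$. For fixed $\kappa\le\kappa_0$, ADCNC then achieves the $[O(1/V),O(V)]$ tradeoff. The admissible range of $\kappa$ depends on $\lambda$.

## VII. Conclusion

For bounded i.i.d. arrivals strictly inside the capacity region, the stability and asymptotic cost optimality of ADCNC follow from one charging inequality and the one-slot drift bound. The $O(1/V)$ rate stated in [1] fails in general for a fixed sublinear threshold. It holds when the threshold is suitably scaled with $V$.

## Appendix

### A. Proofs of Lemmas 1 and 2

We fix a resource and drop the index $r$.

*Proof of Lemma 1.* The old configuration was a maximizer at time $t'$, so $\theta(t)<\Delta W(t)\le\gamma T$. Put $x=[x^{(c^*)}(t)]^+$. Since the old configuration is active, $C(1)\,x\le g^{-1}(\gamma T)$.

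Let $s$ be the new configuration if it is active, and the old one otherwise. In both cases $s$ is active, has queue differential at most $x$, and has weight at least $W^*(t)-\gamma T$. Hence

$$W^*(t)-\gamma T\le\mu_sx-Vw(1).$$

As $w(1)>0$, this gives $V+W^*(t)\le A_0(\gamma T+g^{-1}(\gamma T))$. ∎

*Proof of Lemma 2.* Let $t_1<t_2<\cdots$ be the reconfiguration times. The resource contributes to (5) in three ways:

- $W^*(t)-W_{s(t)}(t)\le\theta(t)\le g(A|Q(t)|)$ in an available slot;
- $W^*(t)$ in an unavailable slot;
- a further $V\eta$ at each reconfiguration.

The reconfiguration at $t_j$ therefore accounts for at most $\delta(Z(t_j)+\gamma\delta)+V\eta\le A(Z(t_j)+1)$. It remains to bound $\sum_{t_j<n}Z(t_j)$. The first reconfiguration and any initial unavailability contribute $O(1)$, so let $j\ge2$.

Suppose the configuration left at $t_j$ is active. We claim that

$$Z(t_j)\le\sum_{t_{j-1}<t\le t_j}\Big(\frac{Z(t)}T+\gamma N_T\Big). \tag{8}$$

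Put $m=t_j-t_{j-1}$. If $m\le T$, Lemma 1 gives $V\le Z(t_j)\le M_T$, so $Z(t_j)\le N_T$. If $m>T$, average the inequality $Z(t_j)\le Z(t)+\gamma m$ over the $m$ slots. This proves (8).

Suppose instead that the configuration left at $t_j$ is idle. In slot $t_j-1$ it was either chosen as a maximizer or kept against the threshold $g(0)=0$. Thus $W^*(t_j-1)=0$, and

$$Z(t_j)\le V+\gamma\le Z(t_{j-1})+\gamma.$$

The configuration left at $t_{j-1}$ was active. These terms therefore at most double the sum and add $\gamma n$.

The intervals in (8) are disjoint. Summing over them and over the resources, and using $Z\le A(V+|Q|)$, gives (6). ∎

### B. Proof of Theorem 1

Put $q_t=1+|Q(t)|$ and $S_n=\sum_{t<n}q_t\ge n$. We first control the fluctuations of the arrivals.

**Lemma 3.** *We have $q_n^2=O(S_{n+1})$. If $G(t)$ is a vector function of $Q(t)$ whose norm is at most a fixed multiple of $q_t$, then w.p. 1*

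$$\sum_{t<n}\langle G(t),a(t)-\lambda\rangle=o(S_n).$$

*Proof.* Bounded increments give $q_{t+1}^2-q_t^2\le Aq_t$. Hence $q_t^2\le D_0S_{t+1}$ for a deterministic $D_0$, and

$$\sum_t\frac{q_t^2}{S_{t+1}^2}\le\sqrt{D_0}\sum_t\frac{S_{t+1}-S_t}{S_{t+1}^{3/2}}\le\sqrt{D_0}\Big(1+\int_1^\infty v^{-3/2}dv\Big).$$

Both $G(t)$ and $S_{t+1}$ are determined by the arrivals before slot $t$. So the partial sums of $\sum_t\langle G(t),a(t)-\lambda\rangle/S_{t+1}$ form an $L^2$-bounded martingale, which converges w.p. 1. Now apply Kronecker's lemma: if $S_n\uparrow\infty$ and $\sum_t v_t/S_{t+1}$ converges, then $\sum_{t<n}v_t=o(S_n)$. ∎

*Proof of Theorem 1.* Let $\epsilon\ge0$ satisfy $\lambda+\epsilon\mathbf 1\in\Lambda$, and write $h^*_\epsilon=h^*(\lambda+\epsilon\mathbf 1)$. Averaging the weights with an optimal $\pi$ in (2) gives, for every $Q\ge0$,

$$\sum_rW_r^*\ge\langle Q,\lambda\rangle+\epsilon|Q|-Vh^*_\epsilon. \tag{9}$$

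By (1) and $\langle Q,\nu\rangle\le A$,

$$\tfrac12\|Q(t+1)\|^2-\tfrac12\|Q(t)\|^2\le A+\langle Q(t),a(t)-b(t)\rangle.$$

Substitute (5) and (9), sum over $t<n$, and apply Lemma 3 with $G=Q$. W.p. 1, for all such $\epsilon$,

$$\sum_{t<n}\big(Vh(t)+\epsilon|Q(t)|\big)\le nVh_\epsilon^*+\sum_{t<n}\big(A+\ell(t)\big)+o(S_n). \tag{10}$$

Given $\kappa>0$, take $T$ large in Lemma 2 and use the sublinearity of $g$. Since $N_T\le1+M_T$, we obtain a constant $D_\kappa$, independent of $V$ and $\lambda$, such that

$$\sum_{t<n}\big(Vh(t)+(\epsilon-\kappa)|Q(t)|\big)\le n\big(Vh_\epsilon^*+\kappa V+D_\kappa\big)+o(S_n). \tag{11}$$

*Stability.* Take $\epsilon=\epsilon_0$ and $\kappa=\epsilon_0/2$. Since $h\ge0$, $h^*_\epsilon\le A$ and $S_n=n+\sum_{t<n}|Q(t)|$, we get $\overline{|Q|}\le D(1+V)$. Here $D$ depends only on the system parameters, $g$ and $\epsilon_0$. Thus $S_n=O(n)$, and Lemma 3 gives $|Q(n)|=O(\sqrt n)$.

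*Cost.* Define

$$B(V)=\inf_{\kappa>0}\big\{\kappa V+\kappa D(1+V)+D_\kappa\big\}.$$

For every $\kappa$ we have $\limsup_{V\to\infty}B(V)/V\le\kappa(1+D)$, so $B(V)=o(V)$. Inequality (11) now yields

$$\overline{Vh+\epsilon|Q|}\le Vh_\epsilon^*+B(V). \tag{12}$$

Taking $\epsilon=0$ proves (3).

*Backlog.* Let $\pi^n$ be the empirical distributions of the configurations over the first $n$ slots, counting unavailable slots as idle. By (1), stability and the strong law of large numbers,

$$\sum_s\pi_s^nb_s\ge\frac1n\Big(\sum_{t<n}a(t)-Q(n)\Big)\longrightarrow\lambda.$$

Every limit point of $\pi^n$ is therefore feasible in (2), so $\liminf_n\frac1n\sum_{t<n}h(t)\ge h^*(\lambda)$. Together with (12), this proves (4). ∎

### C. Proof of Proposition 1

*(a)* At both active levels the running cost equals the rate minus $1$. Hence $h^*(3)=2$, attained by using the two levels equally often.

The weights are $0$, $2Q-V$ and $4Q-3V$. Level 1 is best on $(V/2,V)$, and level 2 is best above $V$. Put $\Theta=g(8V)$, which bounds the threshold while $Q\le2V$, and take $V$ so large that $\Theta+3\delta+6\le V/2$.

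The node moves to level 1 when $Q$ first exceeds $V/2$. From then on, $Q$ changes by $+3$ in an unavailable slot, by $+1$ at level 1, and by $-1$ at level 2. The two active weights differ by $2(Q-V)$, so:

- level 1 is replaced by level 2 at some $Q\in(V,\,V+\Theta/2+3]$;
- level 2 is replaced by level 1 at some $Q\in[V-\Theta/2-1,\,V)$.

After the first move to level 2, the backlog stays in $[V-\Theta/2-1,\,V+\Theta/2+3+3\delta]$, which lies inside $(V/2,2V)$. Between reconfigurations there are at most $\delta$ unavailable slots, followed by unit steps in one direction. Consecutive reconfigurations are thus at most $\Theta+4\delta+4$ slots apart.

The node is never idle again and wastes no service, so $b(t)$ has average $3$. Moreover,

$$h(t)=b(t)-1+\mathbb 1\{\text{unavailable at }t\}+\eta\,\mathbb 1\{\text{reconfigures at }t\}.$$

Averaging gives the stated bound. Finally, $V/(g(8V)+4\delta+4)\to\infty$ by sublinearity.

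*(b)* Let $\epsilon<1/2$. For $t\ge1$ both queues exceed $1/2$, so the node is active. Call a maximal interval with constant configuration a *run*. The system is rate stable by Theorem 1. Hence all runs are finite, and the upper density of unavailable slots is at most $\epsilon$. Since $\delta=1$, at most $\epsilon n+o(n)$ runs meet the first $n$ slots.

Consider a run of length $m$ that serves queue 1 and follows a run serving queue 2; the other case is symmetric. Let $\Theta$ be the largest threshold in this run and the slot before it. The difference $Q_1-Q_2$ is at most $\Theta/2+2$ when the run starts. It stays at least $-\Theta/2$ during the run and falls by at least $1/2$ in each available slot. Since $|Q|$ changes by at most $2$ per slot, every slot $t$ of the run satisfies

$$m\le2\Theta+6\le2g\big(2|Q(t)|+4m\big)+6.$$

By sublinearity, for each $\kappa>0$ we get $m\le\kappa|Q(t)|+D'_\kappa$, with $D'_\kappa$ independent of $\epsilon$. Give each slot of a run the weight $1/m$, so that each run has total weight $1$. Counting runs in this way and applying Jensen's inequality gives

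$$\epsilon\ge\frac1{\kappa\overline{|Q|}+D'_\kappa}.$$

So $\liminf_{\epsilon\to0}\epsilon\overline{|Q|}\ge1/\kappa$ for every $\kappa$. Here $h^*(\lambda+\epsilon\mathbf 1)-h^*(\lambda)=\epsilon$, so (4) reads $\epsilon\overline{|Q|}\le B+\epsilon$. ∎

### D. Proof of Theorem 2

In this appendix, constants may also depend on $\lambda$, but not on $\kappa$, $V$ or $g$. We take $\kappa$ sufficiently small throughout and write $\beta=\kappa^{1/3}$.

*Step 1: reconfigurations are rare.* Put $T=g(\kappa V)/\gamma$. By (7),

$$1\le1/(\kappa\gamma)\le T\le V,\qquad M_T\le3A_0\kappa V<V.$$

The summand in (6) is then at most $A\kappa(V+|Q|)+1$. So (10), with a fixed admissible $\epsilon>0$, gives $\overline{|Q|}\le AV$ and $S_n=O(n)$.

Since $Z_r\ge V>M_T$, Lemma 1 shows that every newly chosen active configuration is held for more than $T$ slots. A block of $\lceil T\rceil$ slots therefore contains at most two reconfigurations of each resource. Let $\mathcal T$ be the set of slots in which some resource reconfigures or is unavailable. Each block contains at most $A$ slots of $\mathcal T$, and $|Q|$ exceeds its block average by at most $AT$. Hence

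$$\overline{(V+|Q|)\,\mathbb 1_{\mathcal T}}\le AV/T. \tag{13}$$

*Step 2: the dual optimal set.* Let $\sigma$ be a choice of one configuration per resource, with total service vector $b_\sigma$ and running cost $p_\sigma$. Define

$$\psi_\sigma(x)=\langle x,\lambda-b_\sigma\rangle+V\big(p_\sigma-h^*(\lambda)\big),\qquad Y=\{x\ge0:\ \psi_\sigma(x)\ge0\text{ for all }\sigma\}.$$

Then $Y=VY_1$, where $Y_1$ is the set of optimal multipliers of (2). This set is nonempty by linear programming duality and bounded by (9) with $\epsilon>0$. Also, (9) with $\epsilon=0$ says that $\min_\sigma\psi_\sigma(Q)\le0$ for $Q\ge0$.

Hoffman's theorem [10] states that the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. The constant depends only on their coefficient matrix. Thus $\min_\sigma\psi_\sigma(Q)\le-2\zeta\operatorname{dist}(Q,Y)$ for a constant $\zeta>0$.

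For $t\notin\mathcal T$, the choice $\sigma$ in use exceeds this minimum by at most $\sum_r\theta_r\le A\kappa(V+|Q|)$. Since $|Q|\le A(V+\operatorname{dist}(Q,Y))$, we obtain

$$\psi_\sigma(Q)\le A\beta^3V-\zeta\operatorname{dist}(Q,Y). \tag{14}$$

*Step 3: the Lyapunov function.* Fix $y_1$ in the relative interior of $Y_1$ and let $y=Vy_1$. Write $Q=y+u+z$, with $u$ parallel and $z$ orthogonal to the affine hull of $Y$. Then $\|z\|\le\operatorname{dist}(Q,Y)$. Put $d=[\|z\|-\beta^2V]^+$ and $\alpha=d/\|z\|$, with $\alpha=0$ if $z=0$. Define

$$F(Q)=\langle y,Q\rangle+\tfrac{1+\beta}2\|u\|^2+\tfrac12d^2\ \ge0.$$

Its gradient

$$G=y+(1+\beta)u+\alpha z=(1+\beta)Q-\beta y-(1+\beta-\alpha)z$$

is 2-Lipschitz and has norm at most $A(V+|Q|)$.

Let $f$ be one of the functions $\psi_\sigma$ or a coordinate function. It is affine and nonnegative on $Y$. If $f(y)=0$, then $f$ vanishes on the affine hull of $Y$, and

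$$f(G)=\alpha f(Q). \tag{15}$$

Otherwise $f(y)\ge\omega V$ for a constant $\omega>0$, because there are finitely many such $f$ and $f(y)/V$ does not depend on $V$. Since $(1+\beta-\alpha)\|z\|\le2\beta^2V+\beta d$, for small $\beta$ we then have

$$f(G)\le(1+\beta)f(Q)-\tfrac12\beta\omega V+A\beta d. \tag{16}$$

Now let $t\notin\mathcal T$ and take $f=\psi_\sigma$ for the choice in use. Combining (14) with either (15) or (16) gives $\psi_\sigma(G)\le-\zeta d/2$. In the case of (15), we use that $\alpha>0$ implies $\|z\|>\beta^2V$.

Next take $f$ to be a coordinate at which $\nu(t)>0$. Then $0\le f(Q)\le A$, so in either case $f(G)\le A+A\beta d$. For small $\beta$, it follows that

$$\psi_\sigma(G)+\langle G,\nu(t)\rangle\le A.$$

By (1) and the Lipschitz bound on $G$, every slot therefore satisfies

$$F(Q(t+1))-F(Q(t))+V\big(h(t)-h^*(\lambda)\big)\le A+\langle G,a(t)-\lambda\rangle+A(V+|Q(t)|)\,\mathbb 1_{\mathcal T}(t),$$

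where for $t\in\mathcal T$ we use only $\|G\|\le A(V+|Q|)$ and $h\le A$. Summing, and applying Lemma 3 and (13), gives

$$V\big(\overline h-h^*(\lambda)\big)\le A+\frac{AV}T\le\frac{AV}{g(\kappa V)}.\qquad∎$$
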